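# Forecasting with a rolling Lasso: how long does a selected predictor stay in the model?

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies the spells during which a variable remains selected by a Lasso regression on a rolling window of length $T$. We consider nondegenerate stationary Gaussian panels with short memory, polynomially many predictors and population coefficients of bounded $\ell_1$ norm. The penalty is nonrandom and above the noise level, and variables enter at a rate of at least some negative power of $T$. If observations are serially independent and the penalty vanishes, the fraction of spells lasting exactly $j$ periods converges to the $j$th Catalan number divided by $4^j$, whatever the covariance matrix. A quarter of the entrants then leave after one period and the median spell is four periods. Under serial dependence, the limiting fraction lasting at least $j$ periods remains of order $j^{-1/2}$. We also obtain the exact entry rate in a homogeneous one-factor model.

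JEL Classification: C22, C52, C53, C55

Keywords: Lasso regression, rolling windows, parameter instability, factor models, random walks

## 1 Introduction

Forecasters with many predictors often re-estimate a Lasso regression every period and read the list of selected variables as a description of the economy. That list changes a great deal. De Mol, Giannone and Reichlin (2006, henceforth DGR) find almost no overlap between the variables selected at the two ends of their sample, and take this as a sign of temporal instability. Chinco, Clark-Joseph and Ye (2019) describe the predictors selected for stock returns as short-lived. To judge such findings one needs to know what the list would do if nothing changed.

This paper asks how long a variable stays in the model when the data are stationary. One would expect the answer to depend on the window, the penalty and the collinearity of the panel. In an important case it depends on none of them.

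We work with nondegenerate Gaussian panels with short memory. We require polynomially many predictors and a bounded $\ell_1$ norm for the population coefficients, a bound that holds under DGR's factor structure. The penalty is nonrandom and above the noise level, and the selection must not be frozen, in a weak sense made precise below. If observations are serially independent and the penalty tends to zero, then, as the window grows, a variable that has been in the model for $j$ periods is dropped in the next with probability
$$\frac1{2j+2}.$$
The same law holds in a factor model with serially correlated factors, provided the other shocks are white noise and entries are not too rare. With general short-memory dependence and any admissible penalty, the limiting fraction of spells lasting at least $j$ periods lies between two multiples of $j^{-1/2}$. A longer window therefore does not lengthen the typical spell.

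We also count the entries. Their expected number per period is $O(\log T)$. This order is attained, with an explicit constant, in a homogeneous one-factor model with $T^a$ predictors, $a>1/2$, over a range of penalties. In that model the parameters are constant and the forecast is consistent, yet distant windows share a vanishing fraction of their variables.

That Lasso selection is fragile is well known (Meinshausen and Bühlmann, 2010; Xu, Caramanis and Mannor, 2012), as is the fact that it can forecast well in dense models (Greenshtein and Ritov, 2004; Bratsberg, Thoresen and Goeman, 2025). The closest quantitative work concerns independent data with as many predictors as observations, up to a constant. Auddy et al. (2023) bound from above the change in the elastic net's selection when one observation is deleted. Koriyama et al. (2024) find the limiting correlations between estimates from overlapping subsamples of an isotropic design. Our regime is different, since only a vanishing fraction of $T$ variables is selected. In it we obtain limits rather than bounds for the selection itself, and we allow common factors and serial dependence. We know of no earlier result on the length of the spells.

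The proof borrows the idea of Rice's formula for level crossings, the one-step expansion used in approximate leave-one-out validation (Rahnama Rad and Maleki, 2020), and a random walk identity of Kac (1954) and Spitzer (1956). The main new step turns entries into crossings of a small positive level. There the expansion can be justified on average, although other variables are entering and leaving.

Section 2 defines the objects of study. Section 3 uses the limit law to read the existing evidence. Section 4 states the assumptions and results, and Section 5 lists what remains open. Proofs are in the Appendices.

## 2 Three measures of the stability of a selection

Let $x_t\in\mathbb R^n$ be the predictors and $y_t$ the target paired with them (DGR's $y_{t+h}$). Write $\Sigma=\mathrm E x_tx_t'$, $\beta^*=\Sigma^{-1}\mathrm E x_ty_t$ and $u_t=y_t-x_t'\beta^*$. For a set of dates $W$, let
$$\hat\beta^W=\arg\min_\beta\Big\{\frac1{2T}\sum_{t\in W}(y_t-x_t'\beta)^2+\tau\|\beta\|_1\Big\}.$$
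DGR's penalty is $\nu=2T\tau$, and like them we hold it fixed as the window moves. The rolling estimate $\hat\beta^m$ uses $W_m=\{m+1,\dots,m+T\}$.

The first measure is the *size* $k$ of the selection, the number of nonzero entries of $\hat\beta^0$. For the other two, call a maximal run of dates on which a coefficient is nonzero a *spell*, and define
$$N_j=\mathrm E\,\#\{i:\hat\beta^0_i=0,\ \hat\beta^1_i\ne0,\dots,\hat\beta^j_i\neq0\},\qquad Q_j=N_j/N_1 .$$
The *entry rate* $N_1$ is the expected number of spells starting at a given date. The sequence $Q_j$ is the *survival function* of the spells. Our assumptions imply ergodicity and give the empty model positive probability. Hence $Q_j$ is the long-run fraction of spells lasting at least $j$ periods, and the mean spell is $\mathrm Ek/N_1$.

An informal argument suggests the answer. Moving the window by one period changes a nonzero coefficient by about
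$$\frac1T\,(z_{\rm new}e_{\rm new}-z_{\rm old}e_{\rm old}),$$
where $e$ is the forecast error and $z$ is a linear combination of the selected predictors. The sampling uncertainty of the coefficient is of the much larger order $T^{-1/2}$, so its distribution is flat on the scale of one step. A spell should therefore look like an excursion of a symmetric random walk with a uniformly distributed starting point. The covariance matrix sets the size of the steps, but rescaling a walk does not change the length of its excursions.

## 3 Empirics

We use no new data. Table 1 gives the benchmark implied by Proposition 1 below.

**Table 1: Limiting spell lengths, serially independent data**

| $j$ | 1 | 2 | 3 | 4 | 5 | 6 | 12 |
|---|---|---|---|---|---|---|---|
| Lasting at least $j$ | 1 | .750 | .625 | .547 | .492 | .451 | .322 |
| Lasting exactly $j$ | .250 | .125 | .078 | .055 | .041 | .032 | .012 |
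| Exit probability | 1/4 | 1/6 | 1/8 | 1/10 | 1/12 | 1/14 | 1/26 |

*Limits as $T\to\infty$ under Assumptions A1–A4 with $\tau\to0$.*

With monthly data, more than half of the spells end within four months and two thirds within a year. Short spells are therefore not in themselves evidence of change.

DGR select about ten of some 130 series. For each target, one series is selected at both ends of the evaluation period. Two independent random draws of ten series would share 0.8 on average. Proposition 3 exhibits a stationary factor model, with consistent forecasts, in which the overlap is at this chance level. Their finding thus does not imply temporal instability. Their other conjecture, that the Lasso picks arbitrary members of clusters of correlated series, is enough to produce it.

This is a statement about what can be inferred, and we do not claim that their data are stationary. Their exercise also differs from our setting: the series are standardized within each window, and the target is built from a series in the panel.

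## 4 Theory

The law of the data, $n$ and $\tau$ may depend on $T$. The positive constants $c_0,C_0$ do not. Limits are taken as $T\to\infty$.

**A1)** The process $(x_t,y_t)$ is stationary and Gaussian, with zero means and unit variances. The covariance matrix of any finite collection of the variables $x_{it},y_t$ has smallest eigenvalue at least $c_0$.

**A2)** For $l\ge1$, the correlation between any linear combination of variables dated $t$ or earlier and any linear combination of variables dated $t+l$ or later is at most $C_0e^{-c_0l}$.

**A3)** $n\le T^{C_0}$, $\ \|\beta^*\|_1\le C_0$ and $\tau\sqrt{T/\log T}\to\infty$.

**A4)** $N_1\ge T^{-C_0}$.

A1 puts no upper bound on the eigenvalues, so pervasive factors are allowed. It does exclude a target that is an exact linear function of predictors at other dates.

A4 says that the selection is not frozen. By stationarity, exits and entries have the same expectation, so the selections at dates $0$ and $m$ differ with probability at most $2mN_1$. Thus A4 holds, for some $C_0$, whenever the selection changes over a polynomial horizon with at least polynomially small probability.

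The bound on $\beta^*$ holds under DGR's approximate factor structure. Suppose that
$$x_t=\Lambda F_t+\xi_t,\qquad y_t=\gamma'F_t+\varepsilon_t,\tag{1}$$
where $F_t,\xi_t,\varepsilon_t$ are uncorrelated, $\mathrm{Var}\,F_t=I_r$ with $r$ fixed, and $\mathrm{Var}\,\xi_t=\Psi$. Suppose also that

**CR)** $\lambda_{\min}(\Lambda'\Lambda)/n$ is bounded away from zero, and the eigenvalues of $\Psi$ are bounded away from zero and infinity.

Then
$$\mathrm{Var}(u_t-\varepsilon_t)=\mathrm{Var}(\gamma'F_t-x_t'\beta^*)=\gamma'(I_r+\Lambda'\Psi^{-1}\Lambda)^{-1}\gamma=O(1/n).\tag{2}$$
This variance is at least $\beta^{*\prime}\Psi\beta^*$, so $\|\beta^*\|_1\le\sqrt n\|\beta^*\|=O(1)$.

**Proposition 1** *Assume A1–A4 and fix $j\geq1$. Below, $c,C>0$ depend only on $c_0,C_0$.*

*(a) If the observations are serially independent and $\tau\to0$, then*
$$Q_j\to\frac2{4^j}\binom{2j}j,\qquad\text{and hence}\qquad Q_j-Q_{j+1}\to\frac1{4^j}\cdot\frac1{j+1}\binom{2j}{j}.$$

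*(b) If the observations are serially independent, then, whether or not $\tau\to0$,*
$$j^{-1/2}-o(1)\le Q_j\le\sqrt{\pi/2}\;j^{-1/2}+o(1).$$

*(c) If $u$ is white noise independent of the process $x$, and $\tau\to0$, then*
$$1/\sqrt2-o(1)\le Q_2\le 3/4+o(1),\qquad |Q_j-2/\sqrt{\pi j}|\le Cj^{-5/8}+o(1).$$

*(d) In all cases, $\ cj^{-1/2}-o(1)\le Q_j\le Cj^{-1/2}+o(1)$.*

Part (c) allows any serial correlation in the predictors that satisfies A1 and A2. The fraction of entrants leaving after one period still lies between 25% and 29.3% in the limit. If the serial correlation comes only from common factors, and entries are not too rare, it has no effect at all.

**Proposition 2** *Assume A1–A3, (1) and CR, where $F,\xi,\varepsilon$ are mutually independent stationary Gaussian processes and $\xi,\varepsilon$ are serially independent. If $\tau\to0$ and $N_1\sqrt T/\log T\to\infty$, the limits in Proposition 1(a) hold.*

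The reason is that many coefficients are then close to zero, while the factors can drive the movements of only a bounded number of them.

**Proposition 3** *(a) Under A1–A3, $N_1=O(\log T)$ and $\mathrm Ek=O(\sqrt{T\log T})$. If A4 also holds, the mean spell is at least of order $\sqrt{T/\log T}$.*

*(b) Let $x_{it}=\lambda F_t+\xi_{it}$ and $y_t=\gamma F_t+\varepsilon_t$, with fixed $\lambda,\gamma\in(0,1)$. Here $F$ is a fixed stationary Gaussian AR(1) with unit variance, the $\xi_i$ and $\varepsilon$ are Gaussian white noises with variances $1-\lambda^2$ and $1-\gamma^2$, and all these processes are independent. Let $n=\lfloor T^a\rfloor$ with $a>1/2$, and let $T^{-1/2}\log^2T\le\tau\le T^{-1/4}$. Then*
$$N_1\sim\kappa\log\frac n{\sqrt T},\qquad \kappa=\frac\gamma\lambda\sqrt{\frac{1-\lambda^2}{1-\gamma^2}} .$$
*The expected number of variables common to $\hat\beta^0$ and $\hat\beta^m$, for $m\ge T+\log^2T$, is $(\mathrm Ek)^2/n+o(1)=o(\mathrm Ek)$. It tends to zero if $a>1$.*

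The constant $\kappa$ is the signal-to-noise ratio of the target divided by that of a predictor, and it does not involve the penalty. Proposition 2 applies to this model, and Lemma 3 shows that the forecast is consistent. Part (a) also warns against summarizing spells by their mean, which diverges while the median stays bounded.

## 5 Conclusions and open questions

We have derived the law of the spells of a rolling Lasso in stationary Gaussian panels satisfying A1–A4. With independent observations and a vanishing penalty, the law has no free parameter. With serial dependence, its tail keeps the same order. Short-lived predictors are a normal product of the estimator, and evidence of structural change must be measured against this benchmark.

The results are asymptotic and our error bounds decay slowly. We have not assessed their accuracy for ten-year windows. The proofs do not cover non-Gaussian data, penalties chosen anew each period, standardization within windows, or a target whose lags are among the predictors. It would also be interesting to know whether the law survives when the number of selected variables is proportional to $T$.

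## 6 Appendix A: proof of Proposition 1

Assume A1–A3 and fix $j$. Except in Lemma 8, constants may depend on $j$. We use the following conventions.

- A quantity is *negligible*, written $\mathrm{negl}$, if it is $O(T^{-M})$ for every $M$, uniformly in its indices. An event is *typical* if its complement has negligible probability. Sums of polynomially many negligible terms are negligible.
- $L$ denotes a power of $\log T$ that may change from line to line.
- $K=T^{3/5}$. A vector is *sparse* if it has at most $(j+2)K$ nonzero entries.
- $\delta$ is any sequence satisfying
$$\frac1{\sqrt T\log T}\le\delta=o\Big(\frac1{\sqrt{T\log T}}\Big).\tag{3}$$

Let $\ell=\lceil\log^2T\rceil$. The *core* is $W_c=\{j+\ell+1,\dots,T-\ell\}$, with estimate $\hat\beta^c$. The *end blocks* are $\{1,\dots,j\}$ and $\{T+1,\dots,T+j\}$. The letter $W$ ranges over $W_c,W_0,\dots,W_j$. Write $S_W=T^{-1}\sum_{t\in W}x_tx_t'$, $S=S_{W_c}$ and $\|v\|_S^2=v'Sv$.

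Two jointly Gaussian vectors with canonical correlations $\rho_i$ have Kullback–Leibler divergence $-\frac12\sum\log(1-\rho_i^2)$ from the product of their marginals. By A2 and Pinsker's inequality, blocks of polynomially many observations that are at least $\ell$ dates apart are therefore independent, up to negligible total variation. Applying this twice, the joint law of the core and the two end blocks is within negligible distance of their *product law*.

When the design has a density, almost surely the Lasso solution is unique for every response (Tibshirani, 2013). It is characterized by
$$g^W:=T^{-1}\sum_{t\in W}x_t(y_t-x_t'\hat\beta^W)\in\tau\,\partial\|\hat\beta^W\|_1.\tag{4}$$
In particular $(g^W-g^{W'})'(\hat\beta^W-\hat\beta^{W'})\ge0$. We call this inequality *monotonicity*.

**Lemma 1** *Typically, for every $W$:*

*(i) $|x_{it}|,|y_t|\le\log T$ for all $i$ and $1\le t\le T+j$;*

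*(ii) all entries of $S_W-\Sigma$ are at most $T^{-1/2}\log T$ in absolute value, and $\|T^{-1}\sum_{t\in W}x_tu_t\|_\infty\le\tau/2$;*

*(iii) $|v'(S_W-\Sigma)v|\le T^{-1/6}v'\Sigma v$ for all sparse $v$.*

**Proof.** Part (i) is a union bound. Let $z_t$ be a fixed linear combination of $(x_t,y_t)$ with unit variance. By A2 the covariance matrix of $(z_t)_{t\in W}$ has bounded norm. The Hanson–Wright inequality for Gaussian quadratic forms then gives
$$\mathrm P\Big(\Big|T^{-1}\sum_{t\in W}(z_t^2-1)\Big|>\epsilon\Big)\le2e^{-cT\epsilon^2},\qquad 0<\epsilon\le1 .$$
Since $|W|=T-O(\ell)$, part (ii) follows by polarization and a union bound. For (iii), take a $1/4$-net of the $\Sigma$-unit sphere on each support. The logarithm of the total number of points is $O(K\log T)=o(T^{2/3})$, so we may take $\epsilon=T^{-1/6}/4$. Q.E.D.

The next lemma moves events from level zero to a positive level.

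**Lemma 2** *Fix an integer $q$. Let $I$ contain at most $q$ indices, let $s_i=\pm1$ and $0<\theta\le3\delta$, and set $y^\theta_t=y_t-\theta\sum_{i\in I}s_ix_{it}$ for $1\le t\le T+j$.*

*(i) For each $W$, we have $s_i\hat\beta^W_i(y)>\theta$ for all $i\in I$ if and only if $s_i\hat\beta_i^W(y^\theta)>0$ for all $i\in I$. In that case $s_i\hat\beta_i^W(y^\theta)=s_i\hat\beta_i^W(y)-\theta$ for $i\in I$.*

*(ii) Let $X$ collect the predictors. Uniformly in $I$, the signs, $\theta$ and Borel sets $E$,*
$$\mathrm P((X,y^\theta)\in E)=(1+o(1))\,\mathrm P((X,y)\in E)+\mathrm{negl}.$$

**Proof.** Replacing $y$ by $y^\theta$ and subtracting $\theta s_i$ from each coefficient in $I$ leaves the residuals unchanged. If it also leaves the signs unchanged, it preserves (4). The same is true of the reverse operation. This proves (i).

Given $X$, the vector $y$ is Gaussian with covariance $\Gamma\ge c_0I$. Let $w_t=\sum_{i\in I}s_ix_{it}$. Under the two conditional laws, the log-likelihood ratio is $\mathcal N(\pm\omega^2/2,\omega^2)$, where $\omega^2=\theta^2w'\Gamma^{-1}w$. For typical $X$ we have $\omega^2\le C\delta^2T=o(1/\log T)$. Choose $\epsilon_T\to0$ with $\epsilon_T^2/(\delta^2T\log T)\to\infty$. Under both laws the log-likelihood ratio is typically within $\epsilon_T$ of zero, which proves (ii). Q.E.D.

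**Lemma 3** *Typically, for every $W$, the estimate $\hat\beta^W$ has at most $K$ nonzero entries and*
$$\|\hat\beta^W\|_1\le3C_0,\qquad(\hat\beta^W-\beta^*)'\Sigma(\hat\beta^W-\beta^*)\le C(\tau+T^{-1/2}\log T).$$
*Moreover $\mathrm Ek\le C/\delta$.*

**Proof.** Let $d=\hat\beta^W-\beta^*$. Comparing the objective at $\hat\beta^W$ and $\beta^*$, and using Lemma 1(ii), gives
$$d'S_Wd+\tau\|\hat\beta^W\|_1\le3\tau\|\beta^*\|_1 .$$
This and the entrywise bound on $S_W-\Sigma$ prove the two displayed inequalities.

Let $k_\theta$ count the coefficients of $\hat\beta^W$ larger than $\theta$ in absolute value. Typically $k_\delta\le3C_0/\delta$. Sum Lemma 2 over all signs and all sets $I$ of size $q$:
$$\mathrm E\binom{k_0}q\le2\,\mathrm E\binom{k_\delta}q+\mathrm{negl}\le2(3C_0/\delta)^q+\mathrm{negl}.$$
The case $q=1$ bounds $\mathrm Ek$. Markov's inequality gives $\mathrm P(k_0>K)\le C_q(T^{-1/10}\log T)^q$ for every $q$. Q.E.D.

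With independent errors, a bound of this kind on $\mathrm Ek$ also follows from the degrees of freedom identity of Zou, Hastie and Tibshirani (2007).

**Lemma 4** *There is $\eta=LT^{-7/10}$ such that, typically, for $0\le m\le j$ and $1\le t\le T+j$,*
$$\|\hat\beta^m-\hat\beta^c\|\le\eta,\qquad|x_t'(\hat\beta^m-\hat\beta^c)|\le LT^{-2/5},$$
*and no coefficient is positive for one $W$ and negative for another.*

**Proof.** Let $d=\hat\beta^m-\hat\beta^c$, which is sparse. We have
$$g^m-g^c=-Sd+T^{-1}\sum_{t\in W_m\setminus W_c}x_t(y_t-x_t'\hat\beta^m).$$
The sum has $O(\ell)$ terms and the residuals are at most $L$. Also $|x_t'd|\le L\sqrt K\|d\|$ and $\|d\|\le C\|d\|_S$. Monotonicity therefore gives $\|d\|_S\le L\sqrt K/T$, and the two bounds follow. Finally, $\|g^m-g^c\|_\infty\le2\|d\|_S+L/T<\tau$, which rules out opposite signs. Q.E.D.

Note that $\eta/\delta\le LT^{-1/5}$. We need four sets of indices:

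- $A$, the support of $\hat\beta^c$;
- $B=\{i:\delta<|\hat\beta^c_i|\le2\delta\}$, with $b=\mathrm E|B|$;
- $H$, the indices for which $|\hat\beta^c_i|$ is within $\eta$ of $\delta$ or of $2\delta$;
- $J$, the indices whose sign, in $\{-1,0,1\}$, is not the same for all $W$.

The first three depend only on the core.

**Lemma 5** $\ \mathrm E|H|+\mathrm E|J|\le C(\eta/\delta)\,b+\mathrm{negl}$.

**Proof.** Fix $i$ and a sign $s$. By Lemma 2, for $0<\theta\le3\delta$,
$$\mathrm P(\theta<s\hat\beta_i^c\le\theta+3\eta)=(1+o(1))\,\mathrm P(0<s\hat\beta^c_i\le3\eta)+\mathrm{negl}.$$
Two intervals of this form cover the positive values that define $H$, while $(\delta,2\delta]$ contains $\lfloor\delta/3\eta\rfloor$ disjoint ones. This bounds $\mathrm E|H|$.

If $i\in J$, there is a sign $s$ such that $s\hat\beta_i^W>0$ for some but not all $W$. By Lemma 2, this event has at most twice the probability that $s\hat\beta_i^W>\delta$ for some but not all $W$, up to a negligible term. By Lemma 4 the latter event typically implies $|s\hat\beta^c_i-\delta|\le\eta$. Hence $\mathrm E|J|\le2\mathrm E|H|+\mathrm{negl}$. Q.E.D.

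Let $G$ be the typical event, depending only on the core, that the bounds of Lemma 1(iii) and Lemma 3 hold for $W_c$. On $G$ define
$$e_t=y_t-x_t'\hat\beta^c,\qquad f_m=\sum_{t=1}^m(x_{T+t}e_{T+t}-x_te_t),\qquad D^m=T^{-1}S_{AA}^{-1}(f_m)_A,$$
with $D^m$ extended by zeros outside $A$.

**Lemma 6** *Typically, for $1\le m\le j$,*
$$\|\hat\beta^m-\hat\beta^0-D^m\|\le\frac LT\big(\sqrt{|J|}+T^{-1/10}\big).$$

**Proof.** Write $\mathbb R^I$ for the vectors supported on $I$. For a set $I$ with $|A\cup I|\le(j+2)K$, let $\mathcal V_I$ be the $S$-orthogonal complement of $\mathbb R^{A\setminus I}$ in $\mathbb R^{A\cup I}$. It has dimension $|I|$ and depends only on $I$ and the core.

Let $t$ lie in an end block. Under the product law, given the core, $\sup_{v\in\mathcal V_I}(v'x_t)^2/v'\Sigma v$ is $\chi^2_{|I|}$. It exceeds $|I|\log^2T$ with probability at most $\exp(-|I|\log^2T/4)$. There are at most $n^p$ sets of size $p$, so typically none of these bounds is exceeded, and the same is then true under the actual law. We may thus take $I=J$. Since $|e_t|\le L$,
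$$|v'f_m|\le L\sqrt{|J|}\,\|v\|_S\qquad\text{for all }v\in\mathcal V_J.\tag{5}$$

Let $d=\hat\beta^m-\hat\beta^0\in\mathbb R^{A\cup J}$. Outside the core, replace the residuals of $\hat\beta^m$ and $\hat\beta^0$ by $e_t$. This gives
$$g^m-g^0=-Sd+f_m/T+R .$$
By Lemma 4, $TR$ is a sum of $O(\ell)$ vectors $x_t$ with weights at most $LT^{-2/5}$. Hence, for sparse $v$,
$$|v'R|\le LT^{-7/5}\sqrt K\,\|v\|_S=LT^{-11/10}\|v\|_S.\tag{6}$$

Write $d=d_1+d_2$ and $D^m=D_1+D_2$, with $d_1,D_1\in\mathbb R^{A\setminus J}$ and $d_2,D_2\in\mathcal V_J$. The vector $g^m-g^0$ vanishes on $A\setminus J$, and $v'SD^m=v'f_m/T$ for all $v\in\mathbb R^A$. We bound three terms.

First, $v'S(d-D^m)=v'R$ for $v\in\mathbb R^{A\setminus J}$. Taking $v=d_1-D_1$ and using (6) gives $\|d_1-D_1\|_S\le LT^{-11/10}$.

Second, $d_1'(g^m-g^0)=0$, so monotonicity gives $d_2'(g^m-g^0)\ge0$. That is,
$$\|d_2\|_S^2\le d_2'(f_m/T+R).$$

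Third, $D_2=D^m-D_1\in\mathbb R^A$, so $\|D_2\|_S^2=D_2'f_m/T$.

Apply (5) and (6) to the last two relations, and use $\|v\|\le C\|v\|_S$ for sparse $v$. Q.E.D.

For a zero mean stationary Gaussian pair $(z_t,e_t)$ with independent copy $(\tilde z_t,\tilde e_t)$, define
$$Z_m=\sum_{t=1}^m(z_te_t-\tilde z_t\tilde e_t),\qquad p_m(z,e)=\mathrm E\Big(\min_{1\le l\le m}Z_l\Big)_+ .$$
By Cauchy–Schwarz, $p_m(z,e)\le2m\,\mathrm{sd}(z)\,\mathrm{sd}(e)$ and
$$|p_m(z,e)-p_m(\bar z,\bar e)|\le2m\{\mathrm{sd}(z-\bar z)\,\mathrm{sd}(e)+\mathrm{sd}(\bar z)\,\mathrm{sd}(e-\bar e)\}.\tag{7}$$

For $i\in A$, let $s_i$ be the sign of $\hat\beta^c_i$, let $v_i$ be the column of $S_{AA}^{-1}$ indexed by $i$, extended by zeros, and put $z^i_t=s_iv_i'x_t$. In expressions such as $p_m(z^i,e)$ and $\mathrm{Var}\,z^i$, the coefficients $s_i,v_i,\hat\beta^c$ are held fixed and applied to a fresh copy of the data. On $G$,
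$$\mathrm{Var}\,z^i=(1+o(1))\,v_i'Sv_i=(1+o(1))(\Sigma_{AA}^{-1})_{ii}.\tag{8}$$
Thus $\mathrm{Var}\,z^i$ and $\mathrm{Var}\,e$ are bounded away from zero and infinity.

**Lemma 7** *For $1\le m\le j$,*
$$\delta T\,N_m=\mathrm E\Big[1_G\sum_{i\in B}p_m(z^i,e)\Big]+o(b)+\mathrm{negl}.$$

**Proof.** Since opposite signs typically do not occur,
$$N_m=\sum_{i,s}\mathrm P\Big(s\hat\beta_i^0\le0<\min_{1\le l\le m}s\hat\beta^l_i\Big)+\mathrm{negl}.$$
Lemma 2 lets us replace the level $0$ by any $\theta\in(\delta,2\delta)$. Averaging over $\theta$ gives
$$\delta N_m=(1+o(1))\,\mathrm E\sum_{i,s}\mathrm{Leb}\Big\{\theta\in(\delta,2\delta):s\hat\beta^0_i\le\theta<\min_{1\le l\le m}s\hat\beta_i^l\Big\}+\mathrm{negl}.$$
On the event of Lemma 4, only terms with $i\in B\cup H$ and $s=s_i$ can be nonzero. Each is at most
$$Y_i=\Big(\min_{1\le l\le m}s_i(\hat\beta^l_i-\hat\beta_i^0)\Big)_+,$$
with equality for $i\in B\setminus H$.

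Let $\bar Y_i=(\min_{1\le l\le m}s_iD_i^l)_+$. By Lemma 6, typically
$$\sum_{i\in B\cup H}|Y_i-\bar Y_i|\le\frac LT\Big(\sqrt{|B\cup H|\,|J|}+T^{-1/10}|B\cup H|\Big).$$
By Cauchy–Schwarz and Lemma 5, the right side has expectation at most $LT^{-1/10}b/T+\mathrm{negl}=o(b/T)+\mathrm{negl}$.

The variables $1_G\bar Y_i$ depend only on the core and the end blocks. Their second moments are polynomially bounded under both the actual and the product law. We may therefore ignore atypical events and pass to the product law at negligible cost. Under that law, the conditional mean of $T\bar Y_i$ given the core is $p_m(z^i,e)\le C$. So the indices in $H$ contribute $o(b/T)+\mathrm{negl}$, by Lemma 5, and those in $B$ give the main term. Q.E.D.

It remains to study the walk. The ratio $p_j/p_1$ is unchanged if $z$ or $e$ is rescaled.

**Lemma 8** *Let $z,e$ have unit variances.*

*(i) $\sqrt2/\pi\le p_1\le2$.*

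*(ii) If the pairs $(z_t,e_t)$ are serially independent, then $j^{-1/2}\le p_j/p_1\le\sqrt{\pi/(2j)}$. If also $z_t$ and $e_t$ are uncorrelated, then $p_j=4^{-j}\binom{2j}j$.*

*In (iii) and (iv), let $z_t$ and $e_t$ be multiples of $v'x_t$ and $y_t-x_t'\beta$, with $\|\beta\|_1\le3C_0$. The constants depend only on $c_0,C_0$.*

*(iii) If $e$ is white noise independent of $z$, then $p_1=1/2$, $\ 1/\sqrt2\le p_2/p_1\le3/4$ and $|p_j-(\pi j)^{-1/2}|\le Cj^{-5/8}$.*

*(iv) Always, $cj^{-1/2}\le p_j\le Cj^{-1/2}$.*

**Proof.** Let $M_j=\max(0,Z_1,\dots,Z_j)$. We have
$$\Big(\min_{1\le l\le j}Z_l\Big)_+=Z_1+\min_{1\le l\le j}(Z_l-Z_1)-\min(0,Z_1,\dots,Z_j).$$
The increments are stationary and the walk is symmetric in law. Hence $p_j=\mathrm EM_j-\mathrm EM_{j-1}$. By its definition, $p_j$ is nonincreasing.

(i), (ii) Let $\rho$ be the correlation of $z_t$ and $e_t$. In what follows, $U,V,U',V'$ and their indexed versions are independent standard normals. The product $z_te_t$ has the law of $\{(1+\rho)U^2-(1-\rho)V^2\}/2$. So $Z_1$ has the law of $(1+\rho)UU'+(1-\rho)VV'$.

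Put $w_t=(1+\rho)^2U_t^2+(1-\rho)^2V_t^2$. Then $p_1=\mathrm E\sqrt{w_1}/\sqrt{2\pi}$. Concavity gives $\mathrm E\sqrt{w_1}\ge\sqrt{2/\pi}\sqrt{\mathrm Ew_1}$, and $\mathrm Ew_1\geq2$. This proves (i).

For independent, identically distributed integrable increments, the identity of Kac (1954) and Spitzer (1956) states that $\mathrm EM_j=\sum_{l\le j}\mathrm E(Z_l)_+/l$. Therefore
$$p_j=\frac{\mathrm E(Z_j)_+}j=\frac{\mathrm E\sqrt{w_1+\dots+w_j}}{j\sqrt{2\pi}}.$$
The last numerator lies between $\sqrt j\,\mathrm E\sqrt{w_1}$ and $\sqrt{j\,\mathrm Ew_1}$, which gives the bounds in (ii). If $\rho=0$, the sum is $\chi^2_{2j}$, and
$$p_j=\frac{\Gamma(j+1/2)}{\sqrt\pi\,j!}=4^{-j}\binom{2j}j .$$

(iii) Given $z$ and $\tilde z$, the walk is a Brownian motion observed at the times $\Theta_m=\sum_{t\le m}(z_t^2+\tilde z_t^2)$. In particular $p_1=1/2$.

The first two increments are exchangeable, and $\min(a,a+a')_++\min(a',a+a')_+=(a+a')_+$. Hence $p_2=\mathrm E\sqrt{\Theta_2}/(2\sqrt{2\pi})$. If $\varrho$ is the first autocorrelation of $z$, then $\Theta_2$ has the law of $(1+\varrho)\chi+(1-\varrho)\chi'$, with $\chi,\chi'$ independent $\chi^2_2$ variables. So $p_2$ is concave and even in $\varrho$. It lies between its values $\sqrt2/4$ at $\varrho=1$ and $3/8$ at $\varrho=0$.

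By A2, $\mathrm{Var}\,\Theta_j\le Cj$. The expected supremum of the Brownian motion on $[0,\Theta_j]$ is thus $\sqrt{2/\pi}\,\mathrm E\sqrt{\Theta_j}=2\sqrt{j/\pi}+O(1)$. This supremum exceeds $M_j$ by at most the largest of the $j$ oscillations between observation times, each of which has a bounded fourth moment. Hence $\mathrm EM_j=2\sqrt{j/\pi}+O(j^{1/4})$. Since $p_j$ is nonincreasing,
$$\frac{\mathrm EM_{j+h}-\mathrm EM_j}h\le p_j\le\frac{\mathrm EM_j-\mathrm EM_{j-h}}h .$$
Taking $h=\lfloor j^{7/8}\rfloor$ completes (iii).

(iv) By A2, $\mathrm{Var}\,Z_j\le Cj$. Conditioning on the predictors and using A1 gives $\mathrm{Var}\,Z_j\ge cj$. As $Z_j$ is a centered Gaussian quadratic form, $\mathrm EZ_j^4\le C(\mathrm{Var}\,Z_j)^2$. Hölder's inequality then gives $\mathrm EM_j\ge\mathrm E|Z_j|/2\ge c\sqrt j$.

Every partial sum splits into dyadic blocks, at most one of each length. So
$$\mathrm EM_j\le\sum_{2^l\le j}\big(j2^{-l}\cdot C4^l\big)^{1/4}\le C\sqrt j .$$
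Thus $p_j\le\mathrm EM_j/j\le Cj^{-1/2}$. For a large fixed integer $q$, we also have $qj\,p_j\ge\mathrm EM_{qj}-\mathrm EM_j\ge(c\sqrt q-C)\sqrt j$. Q.E.D.

**Proof of Proposition 1.** By Lemma 7, Lemma 8(i) and (8),
$$cb-\mathrm{negl}\le\delta TN_1\le Cb+\mathrm{negl}.\tag{9}$$
Under A4, negligible terms are therefore $o(b)$, and
$$Q_j=\frac{\mathrm E[1_G\sum_{i\in B}p_j(z^i,e)]}{\mathrm E[1_G\sum_{i\in B}p_1(z^i,e)]}+o(1).\tag{10}$$
The fraction is a weighted average of ratios $p_j/p_1$. Parts (b) and (d) follow from Lemma 8(i), (ii) and (iv).

If $\tau\to0$, Lemma 3 gives $\mathrm{sd}(e-u)\to0$ uniformly on $G$. By (7) we may replace $e$ by $u$ in (10). Since $u_t$ is uncorrelated with $z^i_t$, parts (a) and (c) follow from Lemma 8(ii) and (iii). Q.E.D.

## 7 Appendix B: proofs of Propositions 2 and 3

**Proof of Proposition 2.** The condition on $N_1$ implies A4. Take $\delta=1/(\sqrt T\log T)$. By (9), $b\to\infty$, and hence $n\to\infty$. By (2) and Lemma 3, $\mathrm{sd}(e-\varepsilon)\to0$ uniformly on $G$.

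On $G$ we have $\Lambda_A\Lambda_A'\le\Sigma_{AA}\le2S_{AA}$, and the first matrix has rank at most $r$. Therefore
$$\sum_{i\in A}\|\Lambda'v_i\|^2=\mathrm{tr}\big(S_{AA}^{-1}\Lambda_A\Lambda_A'S_{AA}^{-1}\big)\le2r\|S_{AA}^{-1}\|\le C .$$
It follows that $\mathrm E[1_G\sum_{i\in B}\|\Lambda'v_i\|]\le C\sqrt b=o(b)$. By (7), we may replace $(z^i_t,e_t)$ in (10) by $(s_iv_i'\xi_t,\varepsilon_t)$. These pairs are serially independent with uncorrelated components, so Lemma 8(ii) applies. Q.E.D.

**Proof of Proposition 3(a).** Lemma 3 gives $b\le C/\delta$. Also $b\le\mathrm E|A|\le\mathrm Ek+\mathrm E|J|$, so Lemma 5 gives $b\le2\mathrm Ek+\mathrm{negl}$. With (9), we obtain
$$\mathrm Ek\le\frac C\delta,\qquad N_1\le\frac C{\delta^2T},\qquad N_1\le\frac{C\,\mathrm Ek}{\delta T}+\mathrm{negl}.$$
These bounds hold for every sequence satisfying (3), however slowly $\delta\sqrt{T\log T}$ tends to zero. The three claims follow. Q.E.D.

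**Proof of Proposition 3(b).** A1–A3 hold, by (2) and the independence of the components. Put $\psi=1-\lambda^2$ and $\sigma^2=1-\gamma^2$, and take $j=1$ and $\delta=1/(\sqrt T\log T)$. We estimate $|B|$. All statements below hold on a typical event, and sums over $t$ run over the core.

Write $\beta=\hat\beta^c$ and $\alpha=\gamma-\lambda\sum_i\beta_i$, so that $e_t=\alpha F_t+\varepsilon_t-\xi_t'\beta$. Define
$$\mu=\frac\lambda T\sum_tF_te_t,\qquad\zeta=\frac1T\sum_t\xi_t\varepsilon_t,\qquad R=\frac\alpha T\sum_t\xi_tF_t-\Big(\frac1T\sum_t\xi_t\xi_t'-\psi I\Big)\beta .$$
Then $g^c_i+\psi\beta_i=\mu+\zeta_i+R_i$. By (4), $\psi\beta_i$ is the soft-thresholded value of $\mu+\zeta_i+R_i$ at level $\tau$.

By (2) and Lemma 3,
$$\alpha^2+\psi\|\beta\|^2=\mathrm{Var}(\gamma F_t-x_t'\beta)\le CT^{-1/4}.$$
In particular $\sum_i\beta_i\to\gamma/\lambda$. The proof of Lemma 1 applies to the vector $(F_t,\xi_t,\varepsilon_t)$. With polarization it gives
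$$\|\zeta\|_\infty+\|R\|_\infty\le CT^{-1/2}\log T,\qquad\max_{|I|\le K}\|R_I\|^2\le CT^{-1/3}(\alpha^2+\|\beta\|^2)\le CT^{-7/12}.$$
Hence $|R_i|\le T^{-25/48}$, except for $O(T^{11/24})$ *exceptional* indices. Some $\beta_i$ is positive, so $\mu\ge\tau-CT^{-1/2}\log T$. By the lower bound on $\tau$, no $\beta_i$ is negative.

Let $\sigma_T^2=\psi T^{-2}\sum_t\varepsilon_t^2\sim\psi\sigma^2/T$. The variables $\omega_i=\zeta_i/\sigma_T$ are independent standard normals. With $\rho_i=R_i/\sigma_T$ and $h=(\tau-\mu)/\sigma_T$,
$$\beta_i=\frac{\sigma_T}\psi(\omega_i+\rho_i-h)_+,\qquad\sum_i(\omega_i+\rho_i-h)_+\sim\kappa\sqrt T.\tag{11}$$
Here $|\rho_i|\le C\log T$ for all $i$, and $|\rho_i|\le CT^{-1/48}$ for the non-exceptional indices.

Let $\phi$ be the standard normal density, and let $h_0>0$ solve $n\phi(h_0)/h_0^2=\kappa\sqrt T$. Then $h_0^2\sim2\log(n/\sqrt T)$, which is of order $\log T$. Recall that $\mathrm E(\omega_i-x)_+\sim\phi(x)/x^2$ as $x\to\infty$. After truncation at $\log T$, Bernstein's inequality gives, for each fixed real $\theta$,
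$$\sum_i(\omega_i-h_0-\theta/h_0)_+\sim e^{-\theta}\kappa\sqrt T .$$
The same holds with $\omega_i+\rho_i$ in place of $\omega_i$, because $T^{-1/48}=o(1/h_0)$ and the exceptional indices contribute $o(\sqrt T)$. Comparison with (11) yields $h=h_0+o(1/h_0)$.

Now $i\in B$ if and only if $\omega_i+\rho_i-h\in(w,2w]$, where $w=\psi\delta/\sigma_T$ is of order $1/\log T$. Divide the points within $1/h_0$ of $h_0$ into cells of length $1/\log^2T$. The expected number of $\omega_i$ in each cell is of order $\sqrt T/\log T$. By Bernstein's inequality, all these counts are asymptotic to their means. Within $o(1/h_0)$ of $h_0$ the density is $(1+o(1))\phi(h_0)$. Consequently
$$|B|\sim n\phi(h_0)\,w\sim\kappa h_0^2\,\delta T\sqrt\psi/\sigma .$$
This is of order $\sqrt T$, so the exceptional indices do not affect it. Since $|B|\le n$, the same equivalent holds for $b$.

Finally, $|A|\ge|B|\to\infty$, so
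$$(\Sigma_{AA}^{-1})_{ii}=\frac1\psi\Big(1-\frac{\lambda^2}{\psi+|A|\lambda^2}\Big)\to\frac1\psi .$$
By (7), (8) and Lemma 8(ii) applied to a single step, $p_1(z^i,e)\to\sigma/(2\sqrt\psi)$ uniformly. Lemma 7 gives $N_1\sim\kappa h_0^2/2\sim\kappa\log(n/\sqrt T)$.

For the overlap, the predictors are exchangeable, so each is selected with probability $\mathrm Ek/n$. The two windows are independent up to negligible total variation. The expected overlap is therefore $(\mathrm Ek)^2/n+\mathrm{negl}$. The remaining claims follow from $N_1\le\mathrm Ek=O(\sqrt{T\log T})$. Q.E.D.
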